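# The Price of Random Order: A Sharp Gap under the Softmax Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregressive model with a narrow output layer can fit a Markov chain exactly in one generation order and fail in another. Yang, Lyu, and Hu (2026) proved that this makes uniform any-order modeling strictly worse than following the chain, with a non-explicit gap that decays as $D^{-3}$ in the sequence length $D$. We determine the worst-case gap. For vocabulary size $V$ and output width $5\le C\le V^{o(1)}$, it equals $(1-o(1))\frac{D-2}{3D}\log V$ per variable, uniformly in $D\ge3$. The cost of an order is governed by how often it reveals a variable before all of its neighbors. Each such restart costs at most $\log V$, and one explicit reversible chain, representable with five features, attains this cost asymptotically for all orders at once. The gap remains $\Omega(\log V)$ up to a fixed polynomial width. For the original two-feature chains, we prove a gap independent of $D$ at every width $2\le C\le V-2$ and identify all lossless orders.

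## 1 Introduction

Left-to-right models learn one factorization of a sequence. Masked diffusion models optimize an objective equivalent to averaging over all factorizations (Ou et al., 2025). With unrestricted conditionals, both reach the entropy of the data. With a shared softmax layer, all predictions must lie in one low-dimensional exponential family (Yang et al., 2018), and the two optima can differ.

The OrderGPT paper (Yang et al., 2026, Theorem A.1) establishes such a difference. For $D\ge3$, $V\ge4$, and $2\le C\le V-2$, it gives a reversible chain that needs only two features in chain order, while the any-order excess risk is at least $\ell_C/[D^2(D-1)]$. Here $\ell_C>0$ comes from a limiting argument. This leaves open how large the gap can be, whether it survives on long sequences, and which individual orders incur it.

We answer these questions in the same model. Our main result gives matching upper and lower bounds: on long sequences, random ordering can multiply perplexity by $V^{1/3-o(1)}$, and never by more than $V^{1/3}$. The proof combines a spectral lower bound on softmax cross-entropy with a chain whose transitions test a real equation, but whose infilling conditionals encode lines over a finite field.

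## 2 Preliminaries

**Shared output capacity.** A predictor may compute any $C$ real features of the revealed variables and the target position. One linear layer and a softmax turn these features into a prediction. A chain is *$C$-representable* if one such layer produces its stationary law and all its forward and backward transitions.

**Seeds and restarts.** We number variables along the chain. A position is a *seed* of an order $\pi$ if it is revealed before all its neighbors. The number of *restarts*, $\kappa(\pi)$, is the number of seeds minus one. It vanishes exactly for the $2^{D-1}$ orders whose revealed set is always an interval. In a uniform order $\Pi$, an endpoint is a seed with probability $1/2$ and an interior position with probability $1/3$. Hence
$$\mathbb E\,\kappa(\Pi)=\frac{D-2}{3}.\tag{1}$$

**Earlier order separations.** Kim et al. (2025) and Arnon et al. (2026) obtain separations from computational assumptions. Shi et al. (2026) study how order affects estimation on linear dynamical systems. To our knowledge, the bound of Yang et al. (2026) is the best previous separation under a shared output layer.

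## 3 Restarts Determine the Cost of an Order

We first state the sharp bound and explain its mechanism. We then describe extensions to other orders and capacities.

### 3.1 A Sharp Gap under Limited Capacity

A variable with a revealed neighbor can be predicted by a one-step transition. A seed can be predicted by the stationary law. This strategy ignores most of the context, yet in the worst case it is asymptotically optimal.

**Proposition 1 (Informal).** *For every $C$-representable chain, an order $\pi$ loses at most $\frac{\kappa(\pi)}D\log V$ per variable, and uniform any-order modeling loses at most $\frac{D-2}{3D}\log V$. For every $\varepsilon\in(0,1)$ and all large $V$, one reversible $5$-representable chain attains all these bounds within $\varepsilon\log V$, for every $D\ge3$ and every $C\le V^{\varepsilon^2/150}$.*

Our chain has a small entropy rate, so a revealed neighbor removes almost all uncertainty. Given only variables at distance two or more, the target is essentially distributed as a mixture of lines over a finite field. These lines form an expander, which prevents a narrow softmax from concentrating on them. Appendix A.2 contains the formal statement and proof.

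### 3.2 Other Orders and Capacities

**Nearly correct orders.** For even $D$, the order $(2,1,4,3,\ldots)$ has Kendall correlation $1-2/(D-1)$ with the chain order. It also has $D/2-1$ restarts. On our chain it therefore loses about $\frac12\log V$ for large $D$, which is more than a random order loses.

**Adaptive orders.** Choosing the next position from the revealed values does not avoid the cost of restarts (Appendix A.3).

**Two features.** Without reversibility, the sharp bound is attained with two features in each direction. One feature permits only a bounded gap (Appendix A.4).

**All widths.** In the reversible two-feature family of Yang et al. (2026), the factor $D^{-3}$ can be removed for every $2\le C\le V-2$. For a suitable member of this family, an order is lossless exactly when it has no restart (Appendix A.5).

## 4 Discussion

The restart count gives the worst-case representational cost of a generation order. This cost can be a constant fraction of $\log V$ even when the output layer is polynomially wider than the chain order requires.

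Two quantitative questions remain. We do not determine the sharp constant at width $V^\gamma$ for fixed $\gamma>0$, or whether fewer than five features suffice to attain it with a reversible chain. Our examples use large vocabularies and large logits, and they do not estimate the gap on natural data.

---

# Supplementary Material

## A Formal Statements and Complete Proofs

We use natural logarithms throughout.

### A.1 Setup and excess risk

Let $(Y_j)_{j\in\mathbb Z}$ be a stationary Markov chain on $V$ states, with strictly positive transition matrix $T$, stationary law $\nu$, and backward transition matrix $T^*$. Let $P$ be the law of $(Y_1,\ldots,Y_D)$, where $D\ge3$. With $\bar H=H(Y_2\mid Y_1)$, we have
$$H(P)=H(\nu)+(D-1)\bar H\le\log V+D\bar H.\tag{A.1}$$

An *output layer* with $C$ features is a pair $U\in\mathbb R^{V\times C}$, $b\in\mathbb R^V$. It produces the distributions $q_\theta=\operatorname{softmax}(U\theta+b)$ for $\theta\in\mathbb R^C$. Following Yang et al. (2026), the class $\mathcal F_C$ consists of predictors $q(\cdot\mid h)=q_{\phi(h)}$ with one output layer and an arbitrary feature map $\phi$. The history $h_{\pi,t}$ lists the target position $\pi_t$ and the previously revealed positions and values, in order. Define
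$$R(q,\pi)=-\frac1D\sum_{t=1}^D\mathbb E\log q(Y_{\pi_t}\mid h_{\pi,t}),$$
$$E_C(\pi)=\inf_{q\in\mathcal F_C}R(q,\pi)-\frac{H(P)}D,\qquad
E_C^{\mathrm{AO}}=\inf_{q\in\mathcal F_C}\mathbb E_\Pi R(q,\Pi)-\frac{H(P)}D.$$
By the chain rule, $DR(q,\pi)-H(P)$ is the sum of the expected conditional KL divergences at the $D$ steps. Both excess risks are therefore nonnegative.

The chain is $C$-representable if one output layer with $C$ features produces $\nu$ and every row of $T$ and $T^*$. Both chain directions then have zero excess risk, so $E_C^{\mathrm{AO}}$ is the gap between any-order and chain-order modeling.

### A.2 A sharp order gap under a shared output layer

**Theorem A.1 (sharp order separation).**

(a) *For every $C$-representable chain and every order $\pi$,*
$$E_C(\pi)\le\frac{\kappa(\pi)}D\log V,\qquad E_C^{\mathrm{AO}}\le\frac{D-2}{3D}\log V.$$

(b) *For every $\varepsilon\in(0,1)$ and every $V\ge V_0(\varepsilon)$, there is a strictly positive, reversible, $5$-representable chain on $V$ states such that*
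$$E_C(\pi)\ge\Big(\frac{\kappa(\pi)}D-\varepsilon\Big)\log V,\qquad
E_C^{\mathrm{AO}}\ge\Big(\frac{D-2}{3D}-\varepsilon\Big)\log V\tag{A.2}$$
*for all $D\ge3$, all orders $\pi$, and all $C\le V^{\varepsilon^2/150}$.*

Since $(D-2)/(3D)\ge1/9$, the worst-case any-order gap for $5\le C\le V^{o(1)}$ is $(1-o(1))\frac{D-2}{3D}\log V$, uniformly in $D$.

**Proof: the upper bound.** At a seed, predict $\nu$. At any other position $j$, predict $T(Y_{j-1},\cdot)$ if the left neighbor is revealed, and $T^*(Y_{j+1},\cdot)$ otherwise. This is a single predictor in $\mathcal F_C$ for all orders. Its expected loss is $H(\nu)$ at a seed and, by stationarity, $\bar H$ elsewhere. Equation (A.1) gives
$$DR(q,\pi)-H(P)=\kappa(\pi)\big(H(\nu)-\bar H\big)\le\kappa(\pi)\log V.$$
Averaging with Eq. (1) completes part (a).

**Construction of the state space.** Fix $m=\lceil6/\varepsilon\rceil-2$. All asymptotic notation below refers to $V\to\infty$ with $m$ fixed. By Bertrand's postulate, choose a prime $p$ with
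$$V^{1/(m+2)^2}\le p\le2V^{1/(m+2)^2}.$$
Put $K=\lceil\log p\rceil$, and take $V$ large enough that $K>2m$. Since $m+2\le7/\varepsilon$, every width in part (b) satisfies $C+1\le p^{1/3}$ for large $V$.

A *label* is a tuple $s=(i,u,v,A)$ with
$$i\in\{1,\ldots,m\},\quad u,v\in\mathbb F_p^m,\quad A\in\{0,\ldots,Kp-1\}^{m\times m},\quad A\equiv uv^{\mathsf T}\pmod p.$$
Its free coordinates are $i,u,v$ and the entrywise quotient $\lfloor A/p\rfloor$. There are $\Delta=mp^{2m}K^{m^2}$ labels.

A *vertex* is a triple $y=(r,z,s)$ with $r\in\mathbb Z$ and $z\in\mathbb Z^{m\times m}$. Two vertices, possibly equal, are *adjacent* if
$$r+r'=ii',\qquad z+z'=iA'+i'A.\tag{A.3}$$
This relation is symmetric, and every vertex has exactly one neighbor with each label.

Let $n$ be the largest integer with $(2n+1)^{m^2+1}\Delta\le V$. Let the vocabulary $\mathcal Y$ be any set of $V$ vertices containing all those with $\|(r,z)\|_\infty\le n$. We have
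$$\log n=\Big(\frac{m^2+2m+4}{m^2+1}+o(1)\Big)\log p,$$
and consequently
$$\frac n{Kp}\to\infty,\qquad V=(1+o(1))(2n)^{m^2+1}\Delta.\tag{A.4}$$

**The chain and its five features.** Choose an injective additive map $\lambda:\mathbb Z^{m\times m}\to\mathbb R$, for example a linear form with rationally independent coefficients. For $\eta>0$, set $\beta=\eta^{-3}$ and
$$a_y=i+\eta\lambda(A),\qquad c_y=r+\eta\lambda(z),\qquad
W(y,y')=\exp\big(-\beta(c_y+c_{y'}-a_ya_{y'})^2\big).$$
Let $N_y=\sum_{y'\in\mathcal Y}W(y,y')$ and $T(y,y')=W(y,y')/N_y$. Since $W$ is positive and symmetric, the chain is strictly positive and reversible, with $\nu(y)\propto N_y$.

Take the output layer
$$U_y=\big(c_y,\ a_yc_y,\ a_y,\ a_y^2,\ \log N_y+\beta c_y^2\big),\qquad b_y=-\beta c_y^2.$$
Expanding the square shows that $\theta=\beta(-2c_y,\,2a_y,\,2a_yc_y,\,-a_y^2,\,0)$ produces $T(y,\cdot)$. The vector $\theta=(0,0,0,0,1)$ produces $\nu$. The chain is thus $5$-representable for every $\eta$.

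To choose $\eta$, observe that
$$c_y+c_{y'}-a_ya_{y'}=(r+r'-ii')+\eta\lambda(z+z'-iA'-i'A)-\eta^2\lambda(A)\lambda(A').$$
This is $O(\eta^2)$ for adjacent vertices and has magnitude at least of order $\eta$ otherwise. For fixed $V$, the matrix $W$ therefore converges to the adjacency matrix on $\mathcal Y$ as $\eta\to0$. This graph has an edge, and its degrees are at most $\Delta$. Hence $\bar H$ has limit at most $\log\Delta$.

Call a sequence $\mathbf y=(y_{-2},\ldots,y_2)$ of consecutively adjacent vertices a *window*. The probability of a window in $\mathcal Y$ is
$$\Pr(\mathbf y)=\frac{\prod_{j=-2}^{1}W(y_j,y_{j+1})}{\big(\sum_yN_y\big)N_{y_{-1}}N_{y_0}N_{y_1}},$$
whose limit is at least $1/(V\Delta^4)$. Fix $\eta>0$ small enough that
$$\bar H\le\log\Delta+1,\qquad \Pr(\mathbf y)\ge\frac{1-1/V}{V\Delta^4}\quad\text{for every window in }\mathcal Y.\tag{A.5}$$

We next prove the two lemmas used to bound the loss at a seed.

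**Lemma A.1 (spectral bound on cross-entropy).** *Let $Z$ be uniform on a finite set $G$ with $|G|\ge3$. Let $X$ be a finite-valued random variable such that, for some $\sigma>0$ and all $f:G\to\mathbb R$,*
$$\operatorname{Var}\big(\mathbb E[f(Z)\mid X]\big)\le\sigma^2\operatorname{Var}f(Z).$$
*If the real matrix $g(h,z)$ has rank at most $k$ and $\sum_ze^{-g(h,z)}\le1$ for every value $h$ of $X$, then*
$$\mathbb E\,g(X,Z)\ge\big(1-3(k\sigma)^{2/3}\big)\log|G|.$$

**Proof.** Put $\delta=(k\sigma)^{2/3}$. Since $g\ge0$, we may assume $\delta<1/3$. Write $g(h,z)=\langle\alpha_h,\xi_z\rangle$ with vectors in $\mathbb R^k$.

We first shrink a few of the $\xi_z$ to control their leverage, using a regularized form of the reweighting of Cohen et al. (2015). Fix $\tau>0$. For $\omega\in(0,1]^G$, set $\Sigma=\tau I+\mathbb E[\omega_Z\xi_Z\xi_Z^{\mathsf T}]$. Choose $\omega$ to minimize
$$\frac\delta k\log\det\Sigma-\mathbb E\log\omega_Z.$$
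A minimizer exists because the first term is bounded below and the second diverges when any weight tends to zero. The partial derivative in $\omega_z$ is $|G|^{-1}\big(\frac\delta k\xi_z^{\mathsf T}\Sigma^{-1}\xi_z-\omega_z^{-1}\big)$. At the minimizer it is nonpositive, and it vanishes if $\omega_z<1$. Thus $\zeta_z=\sqrt{\omega_z}\,\Sigma^{-1/2}\xi_z$ satisfies
$$\|\zeta_z\|^2\le k/\delta,\quad\text{with equality if }\omega_z<1.$$
Also $\mathbb E\|\zeta_Z\|^2=\operatorname{tr}(I-\tau\Sigma^{-1})\le k$. The set $G_1=\{z:\omega_z=1\}$ therefore has density $\rho\ge1-\delta$.

Let $\mu_h=|G|^{-1}\sum_z\sqrt{\omega_z}\,g(h,z)$. By Jensen's inequality, the average of $g(h,\cdot)$ on $G_1$ is at least $\log|G_1|$. Using $\rho\log\rho\ge\rho-1$ and $\log|G|\ge1$, we obtain
$$\mu_h\ge\rho\log(\rho|G|)\ge(1-2\delta)\log|G|.\tag{A.6}$$

Put $\tilde\alpha_h=\Sigma^{1/2}\alpha_h$. The numbers $\langle\tilde\alpha_h,\zeta_z\rangle=\sqrt{\omega_z}\,g(h,z)$ are nonnegative, have mean $\mu_h$, and are at most $\|\tilde\alpha_h\|\sqrt{k/\delta}$. Hence
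$$\|\tilde\alpha_h\|^2=\tau\|\alpha_h\|^2+\mathbb E\langle\tilde\alpha_h,\zeta_Z\rangle^2
\le\tau\|\alpha_h\|^2+\|\tilde\alpha_h\|\sqrt{k/\delta}\,\mu_h,$$
which gives $\|\tilde\alpha_h\|\le\sqrt{k/\delta}\,\mu_h+\sqrt\tau\|\alpha_h\|$.

Let $e_h=\mathbb E[\zeta_Z\mid X=h]-\mathbb E\zeta_Z$. Applying the variance hypothesis to each coordinate gives $\mathbb E\|e_X\|\le\sigma\sqrt k$. Since $g\ge\sqrt\omega\,g$,
$$\mathbb E[g(h,Z)\mid X=h]\ge\mu_h+\langle\tilde\alpha_h,e_h\rangle
\ge\mu_h\big(1-\sqrt{k/\delta}\,\|e_h\|\big)-\sqrt\tau\|\alpha_h\|\|e_h\|.$$
The resulting lower bound remains valid when $\mu_h$ is replaced by $(1-2\delta)\log|G|$. If the bracket is nonnegative, this follows from Eq. (A.6); otherwise it follows from $g\ge0$. Averaging over $X$ and using $\sigma k/\sqrt\delta=\delta$ yields
$$\mathbb E\,g(X,Z)\ge(1-2\delta)(1-\delta)\log|G|-\sigma\sqrt{k\tau}\,\max_h\|\alpha_h\|.$$
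Letting $\tau\to0$ proves the lemma. ∎

**Lemma A.2 (lines with rank-one directions).** *Let $G=\mathbb F_p^{m\times m}$ with $m\ge2$. Fix an output layer with $C$ features and an injection $\iota$ from $G$ into its vocabulary. Define*
$$L_\iota(x,u,v)=\inf_\theta\frac1p\sum_{t\in\mathbb F_p}-\log q_\theta\big(\iota(x+tuv^{\mathsf T})\big).$$
*For independent uniform $x\in G$ and $u,v\in\mathbb F_p^m$,*
$$\mathbb E\,L_\iota(x,u,v)\ge\Big(1-3\big(2(C+2)^2/p\big)^{1/3}\Big)m^2\log p.$$

**Proof.** Take $Z=x$ and $X=(u,v,x+\mathbb F_puv^{\mathsf T})$. Given $X$, the variable $Z$ is uniform on the indicated coset. Expand $f$ in the characters $z\mapsto\exp\big(2\pi\mathrm i\operatorname{tr}(\Xi^{\mathsf T}z)/p\big)$, where $\Xi\in G$. Averaging over the coset preserves the characters with $u^{\mathsf T}\Xi v=0$ and annihilates the others. Parseval's identity gives
$$\operatorname{Var}\big(\mathbb E[f(Z)\mid X]\big)=\sum_{\Xi\ne0}|\hat f(\Xi)|^2\Pr(u^{\mathsf T}\Xi v=0)\le\frac2p\operatorname{Var}f(Z).$$
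Indeed, $\Xi v=0$ has probability at most $1/p$, and otherwise $u^{\mathsf T}\Xi v$ is uniform.

For any choice of features $\theta(h)$, the matrix $g(h,z)=-\log q_{\theta(h)}(\iota(z))$ has rank at most $C+2$, counting the bias and the normalizer. Injectivity gives $\sum_ze^{-g(h,z)}\le1$. Apply Lemma A.1 and take the infimum over $\theta(h)$ separately for each $h$. ∎

**A difficult two-sided conditional.** Define the *bridge loss*
$$B_C=\inf\ \mathbb E\big[-\log q_{\theta(Y_{-2},Y_2)}(Y_0)\big]\le\log V,$$
where the infimum ranges over output layers with $C$ features and functions $\theta(\cdot,\cdot)$. We claim that, uniformly for $C\le p^{1/3}$,
$$B_C\ge\big((m-1)^2-o(1)\big)\log p.\tag{A.7}$$
The proof moves the center of a window along a line while keeping its endpoints fixed.

Write $y_j=(r_j,z_j,s_j)$ and $s_j=(i_j,u_j,v_j,A_j)$. By Eq. (A.3), a window is determined by a free choice of $(r_0,z_0)$ and its five labels. Put
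$$d_-=i_0-i_{-2},\qquad d_+=i_0-i_2,\qquad d=d_-d_+.$$
For $x\in G$, let $[x]$ be its integer representative with entries in $\{0,\ldots,p-1\}$. When $d\ne0$, division with remainder gives a unique decomposition
$$z_0=z^*+d[x],\qquad x\in G,\qquad z^*\in\{0,\ldots,|d|-1\}^{m\times m}+dp\,\mathbb Z^{m\times m}.$$
Note that $\|d[x]\|_\infty\le m^2p\le mKp$. Let $\Omega$ be the set of windows satisfying:

1. $d\ne0$;
2. all entries of $\lfloor A_{-1}/p\rfloor$ and $\lfloor A_1/p\rfloor$ lie in $[m,K-m-1]$;
3. $\|(r_0,z^*)\|_\infty\le n-5mKp$.

The first two conditions hold for a fraction $(1-1/m)^2(1-2m/K)^{2m^2}$ of the $\Delta^5$ label choices. The third holds whenever $\|(r_0,z_0)\|_\infty\le n-6mKp$. By Eq. (A.4),
$$|\Omega|\ge\big((1-1/m)^2-o(1)\big)V\Delta^4.\tag{A.8}$$

For $\mathbf y\in\Omega$ and $t\in\mathbb F_p$, put $w=[x+tu_1v_{-1}^{\mathsf T}]-[x]$. Define $S_t\mathbf y$ by the following changes, leaving all other components fixed:
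$$\begin{aligned}
z_{-1}&\mapsto z_{-1}+i_{-2}d_+w,& A_{-1}&\mapsto A_{-1}+d_+w,& u_{-1}&\mapsto u_{-1}+td_+u_1,\\
z_0&\mapsto z_0+dw,\\
z_1&\mapsto z_1+i_2d_-w,& A_1&\mapsto A_1+d_-w,& v_1&\mapsto v_1+td_-v_{-1}.
\end{aligned}$$
This map has four properties.

- *The new labels are valid.* The congruences hold because $w\equiv tu_1v_{-1}^{\mathsf T}\pmod p$. Entries of $A_{\pm1}$ change by less than $mp$, so condition 2 keeps them in range.
- *The image is a window.* On the four consecutive edges, both sides of the second equation in (A.3) change by $i_{-2}d_+w$, $i_0d_+w$, $i_0d_-w$, and $i_2d_-w$, respectively. The first equation is unchanged.
- *The image lies in $\mathcal Y$.* The new central matrix is $z^*+d[x+tu_1v_{-1}^{\mathsf T}]$, so the new $(r_0,z_0)$ has norm at most $n-4mKp$. Each edge increases this norm by at most $2mKp$.
- *The map $S_t$ is injective.* The image determines $d,z^*,u_1,v_{-1}$ and $x+tu_1v_{-1}^{\mathsf T}$. These determine $x$, then $w$, and then $\mathbf y$.

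Fix an output layer and a function $\theta(\cdot,\cdot)$. Write $\ell(\mathbf y)=-\log q_{\theta(y_{-2},y_2)}(y_0)\ge0$. For each $t$, restrict the expectation of $\ell$ to $S_t\Omega$ and use Eq. (A.5). Averaging over $t$ gives
$$\mathbb E\,\ell\ \ge\ \frac{1-1/V}{V\Delta^4}\sum_{\mathbf y\in\Omega}\frac1p\sum_t\ell(S_t\mathbf y)
\ \ge\ \frac{1-1/V}{V\Delta^4}\sum_{\mathbf y\in\Omega}L_\iota(x,u_1,v_{-1}),$$
where $\iota(x')=(r_0,z^*+d[x'],s_0)$. The second inequality holds because $S_t$ fixes both endpoints, so the same feature vector is used for all $t$.

Parametrize $\Omega$ by $r_0,z^*,x$ and the free coordinates of the labels. Conditions 1–3 do not involve $x,u_1,v_{-1}$, and neither does $\iota$. We may therefore sum over these three coordinates first. By Lemma A.2, the last sum is at least $|\Omega|(1-O(p^{-1/9}))m^2\log p$. Together with Eq. (A.8), this proves Eq. (A.7).

**From bridge loss to order risk.** Fix $q\in\mathcal F_C$ and a seed $j$ of $\pi$. Its history is a function of $Y^{(j)}=(Y_l)_{|l-j|\ge2}$. By the Markov property, the law of $Y_j$ given $Y^{(j)}$ depends only on $Y_{j-2}$ and $Y_{j+2}$. The conditional expected loss at $j$ is therefore at least
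$$\Lambda_j=\inf_\theta\mathbb E\big[-\log q_\theta(Y_j)\mid Y_{j-2},Y_{j+2}\big],\qquad\text{and}\qquad\mathbb E\Lambda_j\ge B_C.\tag{A.9}$$
This also covers seeds near the boundary, since the chain is indexed by $\mathbb Z$.

All other losses are nonnegative, so $DR(q,\pi)\ge(\kappa(\pi)+1)B_C$. No two seeds are adjacent, so $\kappa(\pi)+1\le(D+1)/2\le2D/3$. Using Eq. (A.1), we obtain, for any stationary chain,
$$E_C(\pi)\ge\frac{\kappa(\pi)}D\log V-\frac23(\log V-B_C)-\bar H.\tag{A.10}$$
For our chain, $\log V=((m+2)^2+o(1))\log p$. Equations (A.5) and (A.7) give
$$\log V-B_C\le(6m+3+o(1))\log p,\qquad\bar H\le(2m+o(1))\log p.\tag{A.11}$$
The error in Eq. (A.10) is at most $(6m+2+o(1))\log p$. For large $V$, this is below $\frac6{m+2}\log V\le\varepsilon\log V$, independently of $D$ and $\pi$. Finally, $E_C^{\mathrm{AO}}\ge\mathbb E_\Pi E_C(\Pi)$, and Eq. (1) completes the proof of Theorem A.1. ∎

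### A.3 Adaptive generation orders

**Proposition A.1 (adaptive restarts).** *Consider the chain and widths of Theorem A.1(b), with $V$ sufficiently large. Suppose each position is selected using the revealed values and independent randomness. If $\Pi$ is the resulting order, every predictor in $\mathcal F_C$ has expected loss per variable at least*
$$\frac{H(P)}D+\Big(\frac{\mathbb E\,\kappa(\Pi)}D-2\varepsilon\Big)\log V.$$

**Proof.** Turn the bias into an additional feature. The enlarged layer produces all the original predictions and the uniform law. Its quantities in Eq. (A.9) thus satisfy $\Lambda_j\le\log V$ and $\mathbb E\Lambda_j\ge B_{C+1}$.

Whether $j$ is a seed is decided before any of $Y_{j-1},Y_j,Y_{j+1}$ is read. This event, and the history of $j$ on this event, depend only on $Y^{(j)}$ and the independent randomness. The expected loss at $j$ is consequently at least
$$\mathbb E\big[\mathbf 1\{j\text{ is a seed}\}\Lambda_j\big]\ge\Pr(j\text{ is a seed})\log V-(\log V-B_{C+1}).$$
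Sum over $j$ and apply Eq. (A.1). Equation (A.11) holds at width $C+1\le p^{1/3}$, so the error per variable is at most $(8m+3+o(1))\log p\le2\varepsilon\log V$. ∎

### A.4 Two features in each direction

**Theorem A.2 (the two-feature threshold).** *For every $\varepsilon\in(0,1)$ and infinitely many $V$, there is a strictly positive stationary chain satisfying Eq. (A.2) in the same range of $D,\pi,C$, for which each chain direction is exactly representable with two features. In contrast, if a one-feature layer produces $\nu$ and all rows of $T$, then $E_1^{\mathrm{AO}}\le1+\log2$.*

**Proof.** Keep $m$ and $G$ as above, and let $p\to\infty$ through the primes. The states are $y=(z,u,v)\in G\times\mathbb F_p^m\times\mathbb F_p^m$, so $V=p^{m(m+2)}$. Let $\vartheta$ map $G$ bijectively onto $|G|$ equally spaced angles, and set
$$T(y,y')\propto\exp\big(\beta\cos(\vartheta(z')-\vartheta(z+uv^{\mathsf T}))\big).$$
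The weights have constant row and column sums, so $\nu$ is uniform and $T^*=T^{\mathsf T}$. With zero bias, the cosine and sine of $\vartheta(z')$ represent $\nu$ and the rows of $T$. The cosine and sine of $\vartheta(z+uv^{\mathsf T})$ represent $\nu$ and the rows of $T^*$. Together they make the chain $4$-representable.

As $\beta\to\infty$, the law of five consecutive states tends to the uniform law on the set $\Omega$ defined by $z_{j+1}=z_j+u_jv_j^{\mathsf T}$. Fix $\beta$ so that every element of $\Omega$ has probability at least $(1-1/V)/|\Omega|$ and $\bar H\le2m\log p+1$.

The free coordinates of $\Omega$ are $z_0$ and all $u_j,v_j$. For $t\in\mathbb F_p$, the map
$$u_{-1}\mapsto u_{-1}+tu_1,\qquad v_1\mapsto v_1-tv_{-1},\qquad z_j\mapsto z_j+tu_1v_{-1}^{\mathsf T}\quad(j=0,1)$$
permutes $\Omega$ and fixes both endpoints. Average over $t$ as in Appendix A.2 and apply Lemma A.2 with $\iota(x)=(x,u_0,v_0)$. This gives $B_C\ge(m^2-o(1))\log p$ for $C\le p^{1/3}$, which includes all $C\le V^{\varepsilon^2/150}$. The error in Eq. (A.10) is then at most $(10m/3+o(1))\log p\le\varepsilon\log V$.

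For the last claim, the ratio $T(y,y')/\nu(y')$ is monotone in the single feature $U_{y'}$ and has $\nu$-mean one. It is therefore at most $1/F(y')$, where
$$F(y')=\min\big(\nu\{U\le U_{y'}\},\,\nu\{U\ge U_{y'}\}\big).$$
Since $\nu\{F\le s\}\le2s$, we have $I(Y_1;Y_2)\le\int_0^\infty\min(1,2e^{-t})\,dt=1+\log2$. Predicting $\nu$ everywhere has excess risk at most $I(Y_1;Y_2)$ in every order. ∎

### A.5 A length-independent gap over the full capacity range

**Theorem A.3 (lossless orders and a uniform gap).** *For every $V\ge4$, there are a strictly positive, reversible, $2$-representable chain and a constant $\gamma_V>0$ such that, for all $D\ge3$ and $2\le C\le V-2$,*
$$E_C^{\mathrm{AO}}\ge\gamma_V,\qquad\text{and}\qquad E_C(\pi)=0\iff\kappa(\pi)=0.$$

**Proof: the family and its known properties.** We use the family of Yang et al. (2026, Appendix A.2). Take distinct reals $s_1=0,s_2=1,s_3,\ldots,s_V$. Set $\beta_1=\beta_2=0$ and $\beta_a=-M$ for $a\ge3$, and let $T_{ac}=e^{\beta_c+s_as_c}/N_a$ with row normalizers $N_a$. The *centered rank* of a matrix is its rank after centering its rows and columns. We use three facts proved in that appendix:

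- This chain is reversible and $2$-representable for every finite $M$.
- A table of log-probabilities produced by one layer with $C$ features has centered rank at most $C$.
- For distinct positive $x_1,\ldots,x_V$ and distinct positive $y_1,\ldots,y_V$, the matrix $\log(1+x_ay_c)$ has centered rank $V-1$.

**All skipped distances are difficult.** For $k\ge2$,
$$N_ae^{-\beta_c}(T^k)_{ac}=\sum_{l,l'}e^{\beta_l+s_as_l}(T^{k-2})_{ll'}\frac{e^{s_{l'}s_c}}{N_{l'}}
\ \xrightarrow{M\to\infty}\ (1,e^{s_a})\,J_k\,(1,e^{s_c})^{\mathsf T},$$
where
$$J_k=\begin{pmatrix}\frac12&\frac12\\ \frac1{1+e}&\frac e{1+e}\end{pmatrix}^{k-2}\begin{pmatrix}\frac12&0\\0&\frac1{1+e}\end{pmatrix}.$$
The matrix $J_k$ is nonnegative and invertible. Thus the limit equals $f_a(1+x_ae^{s_c})$, with $f_a>0$ and distinct $x_a>0$. By the third fact, some minor of order $V-1$ of the centered entrywise logarithm of $T^k$ is not identically zero in $M$. This minor is real analytic, so it has at most countably many zeros. Choose $M$ outside these zero sets for all $k\ge2$.

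Let $\tau=\min_{a,c}T_{ac}$. For $w\in[\tau,1]^V$, define the stochastic matrix $F^{k,w}_{ac}\propto(T^k)_{ac}w_c$. Its entrywise logarithm still has centered rank $V-1$. Set
$$\ell_k=\inf_{w,Q}\sum_a\operatorname{KL}\big(F^{k,w}_{a,:}\,\|\,Q_{a,:}\big),$$
where $Q$ ranges over positive stochastic matrices whose entrywise logarithm has centered rank at most $V-2$.

The limiting argument of Yang et al. (2026) applies uniformly in $w$. If $\ell_k=0$, compactness and Pinsker's inequality give a sequence of admissible $Q$ converging to some positive matrix $F^{k,w}$. This is impossible because rank cannot increase in a limit. Hence $\ell_k>0$.

**From conditional gaps to risk.** Given all other variables, a variable equals $a$ with probability $T_{ya}T_{ay'}/(T^2)_{yy'}\ge\tau^2$, where $y,y'$ are its neighbors' values. The same lower bound holds given any subset of the other variables. Suppose a prediction requires row $Y_l$ of $F^{k,w}$, where $Y_l$ is revealed and $w$ depends only on the other revealed values. Conditioning on those values shows that its expected KL divergence is at least $\tau^2\ell_k$.

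If $\kappa(\pi)=0$, Theorem A.1(a) gives $E_C(\pi)=0$. Otherwise, the second seed lies at some distance $k\ge2$ from the interval revealed so far. By the Markov property and reversibility, its conditional is a row of $T^k$. Thus $E_C(\pi)\ge\tau^2\ell_k/D>0$.

Finally, fix $3\le j\le D$. A uniform order reveals the positions $j-2,j,j-1$ in this relative order with probability $1/6$. The conditional of $Y_j$ is then row $Y_{j-2}$ of $F^{2,w}$. Here $w_c=(T^r)_{c,Y_{j+r}}\in[\tau,1]$ if $j+r$ is the nearest revealed position on the right, and $w\equiv1$ if there is none. Summing over $j$ gives
$$E_C^{\mathrm{AO}}\ge\frac{D-2}{6D}\,\tau^2\ell_2\ge\frac{\tau^2\ell_2}{18}=:\gamma_V.\qquad∎$$

This theorem retains every hypothesis of the original separation. Its constant is not explicit in $V$, unlike the bound in Theorem A.1.

## B Extended Related Work

**The softmax bottleneck.** Yang et al. (2018) identify the rank constraint on log-probabilities. Ganea et al. (2019) relate it to matrix approximation error and describe the optimal cross-entropy through maximum entropy. Yang et al. (2026) use the constraint to separate generation orders. The model class and the separation problem are theirs, as are the chain family and centered-rank argument extended in Appendix A.5.

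**Sign rank and expansion.** Forster (2002) derives sign-rank lower bounds by normalizing a vector configuration and applying a spectral estimate. Alon et al. (2016) obtain such bounds from the spectral gap of a regular graph. Lemma A.1 follows this strategy for log-loss, using the leverage reweighting of Cohen et al. (2015) and the nonnegativity of the loss. Bindua et al. (2026) study sign rank with classification errors, and Bun and Juvekar (2026) show that intersection can increase sign rank exponentially. Those results concern sign patterns, whereas an order gap requires a bound on expected log-loss.

**Incidence constructions.** The equation $c+c'=aa'$ is an affine form of the polarity relation used by Erdős et al. (1966). The circle representation of equality in Appendix A.4 and the small bias of random rank-one matrices are standard. Our construction places finite-field structure in the labels while keeping adjacency a real polarity relation. This keeps one-step prediction at constant width and makes infilling require polynomial width.
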